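\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\Rk}{\mathbb D}
\newcommand{\COL}{\mathtt{COL}}
\newcommand{\blue}{\mathtt{blue}}
\newcommand{\del}{\mathit{del}}
\newcommand{\pat}{\operatorname{pat}}

\begin{document}

\title{Recoloring Context-Free Families of Finite-State Transition Systems: A Short Proof via Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Recoloring via Rankings}
\authorrunning{Claude}
\maketitle

\begin{abstract}
Pettinau and Matheja showed that a hyperedge replacement grammar generating finite labeled transition systems can be recolored: given a B\"uchi automaton, one can compute a grammar for the same family in which a new color marks exactly the states whose infinite traces are all accepted.
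We give a short, self-contained proof of this theorem.
Our grammar guesses a rational ranking function that certifies the colors, and its nonterminals remember only how a bounded number of ranks compare.
Correctness follows by induction on derivations, without contexts, graph congruences, or decompositions of paths.
We also bound the size of the grammar and recover the procedures that decide whether all, some, or infinitely many members of such a family satisfy a CTL* formula.
\end{abstract}

\section{Introduction}

A system with a configurable number of components has infinitely many instances, even if each instance has finitely many states.
When the instances are assembled recursively, the whole family of labeled transition systems (LTSs) can often be described by one hyperedge replacement grammar (HRG)~\cite{DKH}.
To verify such families, Pettinau and Matheja~\cite{PM} posed and solved the \emph{recoloring problem}: turn an HRG into an HRG for the same family in which a fresh color marks the states satisfying a given $\omega$-regular property.
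Repeated recoloring answers the following questions for any CTL* formula:
\begin{itemize}
\item Does the formula hold in all members of the family, or in at least one?
\item Does it hold, or fail, in infinitely many members?
\end{itemize}

Their proof splits each generated LTS into a context, a rule, and the graphs inserted into that rule.
It defines an equivalence on graphs from their finite and infinite traces, and shows by cutting paths into segments that this is a congruence.
The equivalence classes are then given a finite representation and are propagated through the grammar, first bottom-up and then top-down.

In this paper, we prove the theorem by guessing a certificate for the colors.
As an example, the HRG in Fig.~\ref{fig:chains} generates chains of red nodes that end in a blue node.
To certify that every infinite path meets a blue node, it is enough to assign numbers, called ranks, that decrease along each edge leaving a red node.
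Long chains need many different ranks, so a finite grammar cannot store them.
However, the certificate only \emph{compares} ranks.
Suppose that a rule and a graph to be inserted into it are ranked separately by rationals, and that the two rankings order the values at their interface in the same way.
Then an increasing bijection of $\mathbb Q$, applied to the inserted graph, makes these values equal, and the rankings fit together.
A nonterminal therefore has to store only one of finitely many orderings.
We show that this argument works for every $\omega$-regular property.

\begin{figure}[t]
\centering
\begin{tikzpicture}[thick,>=stealth,
  con/.style={draw,circle,minimum size=13pt,inner sep=0pt},
  port/.style={con,fill=black,text=white},
  hyp/.style={draw,minimum size=13pt,inner sep=1pt},
  num/.style={above,font=\scriptsize,inner sep=2pt}]
\node[left] at (-0.4,0) {$S := \cR_1\colon$};
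\node[con,fill=red!40] (a) at (0,0) {};
\node[hyp] (b) at (1,0) {$A$};
\node[con,fill=blue!40] (c) at (2,0) {};
\draw (a) -- node[num] {1} (b);
\draw (b) -- node[num] {2} (c);
\path[->] (c) edge[loop right] (c);
\node[left] at (-0.4,-1) {$A := \cR_2\colon$};
\node[port] (d) at (0,-1) {1};
\node[con,fill=red!40] (e) at (1,-1) {$v$};
\node[hyp] (f) at (2,-1) {$A$};
\node[port] (g) at (3,-1) {2};
\draw[->] (d) -- (e);
\draw (e) -- node[num] {1} (f);
\draw (f) -- node[num] {2} (g);
\draw (3.8,-0.7) -- (3.8,-1.3);
\node[left] at (5.1,-1) {$\cR_3\colon$};
\node[port] (h) at (5.5,-1) {1};
\node[port] (i) at (6.5,-1) {2};
\draw[->] (h) -- (i);
\end{tikzpicture}
\caption{An HRG for red chains ending in a blue loop. Boxes are hyperedges. Black nodes are glued to the nodes attached to the hyperedge being replaced.}
\label{fig:chains}
\end{figure}

\paragraph{Contributions.}
The recoloring theorem and its application to CTL* are due to~\cite{PM}. We add the following:
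\begin{itemize}
\item We give a new recoloring construction for arbitrary HRGs generating LTSs and arbitrary nondeterministic B\"uchi automata.
\item We prove it correct with two elementary lemmas. The only other ingredient is B\"uchi's complementation lemma for word automata, whose proof we include. For LTL and CTL*, negating the formula replaces it.
\item We bound the size of the recolored grammar. The exponent of our bound grows as $k\log k$ in the maximal arity $k$ of a nonterminal, where that of~\cite{PM} grows as $k^2$.
\end{itemize}
Both ranking functions~\cite{Klarlund,Jurdzinski} and the idea of storing an ordering of an interface~\cite{Bonamy} are known; our proof combines them.

\paragraph{Outline.}
After fixing definitions in Section~\ref{sec:prelim}, we describe the certificate for a single LTS in Section~\ref{sec:rank}.
Section~\ref{sec:grammar} builds it into the grammar and proves the theorem.
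The consequences for CTL* follow in Section~\ref{sec:ctl}, and Section~\ref{sec:related} compares the proof with earlier work.
Appendix~\ref{app:compl} proves the complementation lemma.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

We adopt the setting of~\cite{PM}. Fix a finite set $\COL$ of \emph{colors} and let $\Sigma=2^{\COL}$.

\subsection{B\"uchi Automata}

A \emph{B\"uchi automaton} $\cB=(Q,\Sigma,\Delta,Q_0,F)$ has a finite set $Q$ of states, transitions $\Delta\subseteq Q\times\Sigma\times Q$, initial states $Q_0\subseteq Q$, and final states $F\subseteq Q$.
Its language $\cL(\cB)$ consists of the infinite words that have a run from $Q_0$ with infinitely many visits to $F$.

\begin{lemma}[B\"uchi~\cite{Buchi}]\label{lem:compl}
From a B\"uchi automaton $\cM$ one can compute a B\"uchi automaton $\cB$ with $\cL(\cB)=\Sigma^\omega\setminus\cL(\cM)$.
\end{lemma}

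\subsection{Hypergraphs}

A \emph{hypergraph} (HG) $\cH$ has a finite set of nodes $W_\cH=V_\cH\uplus I_\cH$.
Each \emph{concrete} node $v\in V_\cH$ carries a set of colors $\gamma(v)\in\Sigma$, while the \emph{abstract} nodes $I_\cH=\{1,\dots,k\}$ are uncolored.
The \emph{edges} form a finite set of triples $(u,a,v)$ with $u,v\in W_\cH$ and an action $a$; we write $u\to v$ if there is such an edge for some $a$.
Finally, $\cH$ has a finite set $E_\cH$ of \emph{hyperedges}, each with a label $\ell(e)$ and a sequence $\alpha(e)\in W_\cH^*$ of attached nodes, in which repetitions are allowed.

An \emph{LTS} is an HG without abstract nodes and hyperedges.
For an LTS $\cH$, a node $v$, and a B\"uchi automaton $\cM$, we write $\cH,v\models\cM$ if, for every infinite path $v=v_0\to v_1\to\cdots$, the \emph{trace} $\gamma(v_0)\gamma(v_1)\cdots$ belongs to $\cL(\cM)$.

\subsection{Hyperedge Replacement Grammars}

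Let $\cR$ be an HG, and let $\overline\cK=(\cK_e)_{e\in E_\cR}$ be HGs without hyperedges such that $\cK_e$ has $|\alpha(e)|$ abstract nodes.
We identify isomorphic HGs, so we may take all sets of concrete nodes to be disjoint.
Let $f_e$ fix the concrete nodes of $\cK_e$ and send its abstract node $i$ to $\alpha(e)_i$.
The \emph{replacement} $\cR[\overline\cK]$ has the nodes of $\cR$ and the concrete nodes of all $\cK_e$, with their colors.
Its edges are those of $\cR$ together with $(f_e(u),a,f_e(v))$ for each edge $(u,a,v)$ of each $\cK_e$.
It has no hyperedges.

\begin{definition}
An \emph{HRG} $\cG=(N,Z,P)$ consists of finitely many \emph{nonterminals} $A\in N$ with arities $\mathtt{ar}(A)$, \emph{start symbols} $Z\subseteq N$, and finitely many \emph{rules} $(A,\cR)\in P$.
In a rule, $\cR$ is an HG with $\mathtt{ar}(A)$ abstract nodes whose hyperedges satisfy $\ell(e)\in N$ and $|\alpha(e)|=\mathtt{ar}(\ell(e))$.
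The languages $\cL_A(\cG)$ are defined inductively by
\[
(A,\cR)\in P\ \text{ and }\ \cK_e\in\cL_{\ell(e)}(\cG)\text{ for all }e\in E_\cR
\quad\Longrightarrow\quad \cR[\overline\cK]\in\cL_A(\cG),
\]
and $\cL(\cG)=\bigcup_{A\in Z}\cL_A(\cG)$.
\end{definition}

A \emph{derivation} is a finite tree of such inferences.

\subsection{Problem Statement}

All our grammars generate LTSs. We may thus assume that start symbols have arity $0$, since any other start symbol generates nothing.
Let $\del_c$ erase the color $c$ from all nodes.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{B\"uchi recoloring problem~\cite{PM}.}
The input is an HRG $\cG$ generating LTSs and a B\"uchi automaton $\cM$ over $\Sigma$.
The output is an HRG $\cG_\cM$ with colors $\COL\uplus\{\cM\}$ that meets two requirements:
\begin{enumerate}
\item[(a)] $\{\del_\cM(\cH)\mid\cH\in\cL(\cG_\cM)\}=\cL(\cG)$.
\item[(b)] In every $\cH\in\cL(\cG_\cM)$, a node $v$ has the color $\cM$ if and only if $\del_\cM(\cH),v\models\cM$.
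\end{enumerate}
}}
\end{center}

The main result of Pettinau and Matheja is an effective solution to this problem~\cite[Thm.~3 and Sect.~5]{PM}.
We reprove it as Theorem~\ref{thm:main}, with a different output grammar.

\section{Rankings: A Local Certificate for B\"uchi Recoloring}\label{sec:rank}

Fix $\cM$ and, by Lemma~\ref{lem:compl}, an automaton $\cB=(Q,\Sigma,\Delta,Q_0,F)$ for its complement.
The \emph{product} of an LTS $\cH$ with $\cB$ is the graph on $V_\cH\times Q$ in which $(w,q)$ is a successor of $(v,p)$ if $v\to w$ and $(p,\gamma(v),q)\in\Delta$.
Call a pair $(v,p)$ \emph{final} if $p\in F$, and \emph{live} if some infinite path from it visits final pairs infinitely often.
An infinite path of the product is an infinite path of $\cH$ together with a run of $\cB$ on its trace. Hence
\begin{equation}\label{eq:product}
\cH,v\models\cM\quad\iff\quad\text{no pair $(v,p)$ with $p\in Q_0$ is live.}
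\end{equation}

We certify which pairs are live by ranks in $\Rk=\mathbb Q\cup\{-\infty\}$.
A negative rank claims that a pair is not live and must fall after each final pair.
A nonnegative rank claims that a pair is live and must be able to rise until a final pair is reached.
Both conditions concern only the largest rank of a successor.
Below, maxima of vectors in $\Rk^Q$ are taken componentwise, and an empty maximum is $-\infty$.

\begin{definition}[Rankings]\label{def:rank}
A triple $(\sigma,a,b)\in\Sigma\times\Rk^Q\times\Rk^Q$ is \emph{valid} if, for every $p\in Q$, the values $r=a(p)$ and $s=\max\{b(q)\mid(p,\sigma,q)\in\Delta\}$ satisfy
\begin{align}
r<0&\quad\Longrightarrow\quad s\le r,\ \text{ and }s<r\text{ if }p\in F;\tag{N}\\
r\ge0&\quad\Longrightarrow\quad s\ge0,\ \text{ and }s>r\text{ if }p\notin F.\tag{L}
\end{align}
A \emph{ranking} of an HG $\cH$ is a map $\rho\colon W_\cH\to\Rk^Q$. We put
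\[
\rho^+(v)=\max\{\rho(w)\mid v\to w\}
\]
and call $\rho$ \emph{valid} if $(\gamma(v),\rho(v),\rho^+(v))$ is valid for every concrete node $v$.
The HG $\cH^\rho$ results from $\cH$ by adding the color $\cM$ to each concrete node $v$ with $\rho(v)(p)<0$ for all $p\in Q_0$.
\end{definition}

\begin{lemma}\label{lem:rank}
Every LTS $\cH$ has a valid ranking. For each valid ranking $\rho$ of $\cH$, a node $v$ has the color $\cM$ in $\cH^\rho$ if and only if $\cH,v\models\cM$.
\end{lemma}

\begin{proof}
Call $\rho(v)(p)$ the rank of the pair $(v,p)$.
Validity of $\rho$ says that (N) and (L) hold at every pair, where $r$ is its rank and $s$ is the maximum rank of its successors in the product.

Let $\rho$ be valid. By (N), ranks never rise along a path from a pair of negative rank, and they fall after each final pair. The product is finite, so such a pair is not live.
From a pair of nonnegative rank, move repeatedly to a successor of maximum rank. By (L), this can be continued forever, and the rank rises after each non-final pair. By finiteness again, final pairs occur infinitely often.
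Thus a pair is live if and only if its rank is nonnegative, and \eqref{eq:product} gives the second claim.

For the first claim, give a live pair the rank $1/(1+d)$, where $d\ge0$ is the length of a shortest path from it to a live final pair.
Give any other pair the rank $-1/c$, where $c$ counts the pairs reachable from it, including itself.
A live pair has a live successor, and if it is not final, it has one with smaller $d$. This is (L).
If a pair is not live, then its successors are not live, and they reach only pairs that it reaches. If it is also final, then no successor reaches it, since it would otherwise lie on a cycle and be live. So $c$ does not increase when passing to a successor, and decreases when leaving a final pair. This is (N).
\qed
\end{proof}

\section{Compositional Reasoning about Rankings}\label{sec:grammar}

By Lemma~\ref{lem:rank}, it remains to generate the LTSs $\cH^\rho$ for all $\cH\in\cL(\cG)$ and all valid $\rho$. Paths play no further role in the proof.

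A \emph{rescaling} is an increasing bijection $g\colon\Rk\to\Rk$ with $g(0)=0$, applied entrywise to tuples and rankings.
It preserves comparisons, signs, and maxima, including the empty maximum $-\infty$.
Consequently $(g\circ\rho)^+=g\circ\rho^+$, and rescaling changes neither validity nor $\cH^\rho$.

The \emph{pattern} $\pat(t)$ of a finite tuple $t$ over $\Rk$ is obtained by renaming its distinct positive entries to $1,2,\dots$ in increasing order, and its distinct negative rational entries to $-1,-2,\dots$ in decreasing order.
There are at most $(2d+2)^d$ patterns of length $d$.
Rescalings form a group and do not change patterns, and the renaming itself extends to a rescaling by piecewise linear interpolation. Therefore
\begin{equation}\label{eq:pattern}
\pat(t)=\pat(t')\quad\iff\quad t'=g(t)\text{ for some rescaling }g.
\end{equation}
The \emph{type} of a ranking $\rho$ of $\cH$ is the pattern $\pat\big((\rho(i),\rho^+(i))_{i\in I_\cH}\big)$, where the vectors are concatenated into one tuple of length $2\,|I_\cH|\,|Q|$.

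Our nonterminals will store types. Each rule guesses the ranks of its own nodes, as well as the successor maxima that the inserted graphs will contribute.

\begin{definition}[Grammar recoloring]\label{def:recolor}
An \emph{annotation} of a rule $(A,\cR)$ of $\cG=(N,Z,P)$ consists of a ranking $x$ of $\cR$ and vectors $y(e,i)\in\Rk^Q$ for $e\in E_\cR$ and $1\le i\le|\alpha(e)|$. It determines
\begin{align*}
z(v)&=\max\big(\{x^+(v)\}\cup\{y(e,i)\mid\alpha(e)_i=v\}\big)&&\text{for }v\in W_\cR,\\
\tau&=\pat\big((x(i),z(i))_{i\in I_\cR}\big),\\
\tau_e&=\pat\big((x(\alpha(e)_i),y(e,i))_{1\le i\le|\alpha(e)|}\big)&&\text{for }e\in E_\cR.
\end{align*}
The annotation is \emph{valid} if $(\gamma(v),x(v),z(v))$ is valid for all $v\in V_\cR$.

The nonterminals of $\cG_\cM$ pair each $A\in N$ with each pattern of length $2\,\mathtt{ar}(A)\,|Q|$ and keep the arity of $A$. The start symbols pair $A\in Z$ with the empty pattern.
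Every valid annotation contributes a rule to $\cG_\cM$. Its left-hand side is $(A,\tau)$, and its right-hand side is $\cR^x$ with each hyperedge $e$ relabeled by $(\ell(e),\tau_e)$.
\end{definition}

\begin{lemma}\label{lem:lang}
For every nonterminal $(A,\tau)$ of $\cG_\cM$,
\[
\cL_{(A,\tau)}(\cG_\cM)=\{\cK^\rho\mid\cK\in\cL_A(\cG),\ \rho\text{ is a valid ranking of $\cK$ of type }\tau\}.
\]
\end{lemma}

\begin{proof}
Consider a rule $(A,\cR)$ and a replacement $\cK=\cR[\overline\cK]$.
A ranking $\rho$ of $\cK$ induces rankings $\rho_e=\rho\circ f_e$ of the $\cK_e$, and an annotation of the rule by $x=\rho|_{W_\cR}$ and $y(e,i)=\rho_e^+(i)$.
The edges of $\cK$ leaving a node $v\in W_\cR$ are those leaving $v$ in $\cR$ and the images of those leaving $i$ in $\cK_e$, for all $e,i$ with $\alpha(e)_i=v$.
The edges leaving a concrete node of $\cK_e$ are the images of those leaving it in $\cK_e$. Hence
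\[
\rho^+=z\ \text{ on }W_\cR\qquad\text{and}\qquad\rho^+=\rho_e^+\ \text{ on }V_{\cK_e}.
\]
With these equations, the definitions give:
\begin{enumerate}
\item[(i)] $\rho$ is valid if and only if the induced annotation and all $\rho_e$ are valid;
\item[(ii)] the patterns $\tau$ and $\tau_e$ of that annotation are the types of $\rho$ and $\rho_e$;
\item[(iii)] $\cK^\rho=\cR^x[(\cK_e^{\rho_e})_{e\in E_\cR}]$.
\end{enumerate}

For ``$\supseteq$'', we use induction on the derivation of $\cK=\cR[\overline\cK]$ in $\cG$.
Let $\rho$ be valid of type $\tau$.
By (i) and (ii), the induced annotation contributes a rule for $(A,\tau)$, and each $\rho_e$ is valid of type $\tau_e$.
By induction, $(\ell(e),\tau_e)$ generates $\cK_e^{\rho_e}$. So $(A,\tau)$ generates $\cK^\rho$ by (iii).

For ``$\subseteq$'', we use induction on derivations in $\cG_\cM$.
The rule at the root comes from a valid annotation $(x,y)$ of some rule $(A,\cR)$.
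By induction, the graph inserted for $e$ is $\cK_e^{\pi_e}$ for some $\cK_e\in\cL_{\ell(e)}(\cG)$ and some valid ranking $\pi_e$ of type $\tau_e$.
By \eqref{eq:pattern}, we can rescale each $\pi_e$ separately so that
\[
\pi_e(i)=x(\alpha(e)_i)\quad\text{and}\quad\pi_e^+(i)=y(e,i)\qquad\text{for all }i\in I_{\cK_e}.
\]
This keeps $\pi_e$ valid and leaves $\cK_e^{\pi_e}$ unchanged.
Now rank $\cK=\cR[\overline\cK]\in\cL_A(\cG)$ by letting $\rho$ equal $x$ on $W_\cR$ and $\pi_e$ on $V_{\cK_e}$.
Then $\rho_e=\pi_e$, and $\rho$ induces the annotation $(x,y)$.
By (i)--(iii), $\rho$ is valid of type $\tau$ and the derived graph is $\cK^\rho$.
\qed
\end{proof}

\begin{theorem}[Soundness and Completeness]\label{thm:main}
For every HRG $\cG$ generating LTSs and every B\"uchi automaton $\cM$, the grammar $\cG_\cM$ is finite, can be computed from $\cG$ and $\cM$, and satisfies \textup{(a)} and \textup{(b)}.
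\end{theorem}

\begin{proof}
Rescaling an annotation changes neither its validity nor the rule it contributes.
To compute $\cG_\cM$, it thus suffices to try the finitely many annotations that, read as one tuple, are patterns.
Lemma~\ref{lem:lang} for the start symbols gives
\[
\cL(\cG_\cM)=\{\cH^\rho\mid\cH\in\cL(\cG),\ \rho\text{ is a valid ranking of }\cH\}.
\]
Now (a) is the first claim of Lemma~\ref{lem:rank}, and (b) is the second.
\qed
\end{proof}

\paragraph{Size of the grammar.}
Call a rule \emph{productive} if it occurs in a derivation from a start symbol. The other rules can be removed as for string grammars~\cite{HU}.

\begin{theorem}\label{thm:size}
Let $\cG=(N,Z,P)$ have arities at most $k$ and at most $h$ hyperedges per rule. Let $m$ be the number of states of the complement automaton $\cB$, and put $T=(4km+2)^{2km}$.
Then $\cG_\cM$ has at most $|N|\cdot T$ nonterminals and at most $|P|\cdot T^{h+1}$ productive rules.
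\end{theorem}

\begin{proof}
Each nonterminal of $\cG$ is paired with at most $T$ patterns.
Two rules obtained from the same rule of $\cG$ with the same patterns $\tau$ and $\tau_e$ can differ only in the nodes colored $\cM$.
If one occurs in a derivation from a start symbol, we may exchange that occurrence for the other rule. The underlying LTS stays the same, and by (b) so do its colors. Hence the two rules are equal.
\qed
\end{proof}

If $\cM$ has $n$ states, Appendix~\ref{app:compl} gives $m=2^{O(n^2)}$, and the complementation of Kupferman and Vardi~\cite{KV} gives $m=2^{O(n\log n)}$.
With the latter, $\log T\le k\log(k+1)\cdot2^{O(n\log n)}$ for $n\ge2$.
This takes the place of the term $k^2\,2^{n^2}$ in the bound $O\big(|P|\cdot|N|^h\cdot2^{h\,k^2\,2^{n^2}}\big)$ stated in~\cite[Thm.~5]{PM}.

\paragraph{Example.}
Consider Fig.~\ref{fig:chains} and the property ``eventually $\blue$''.
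For $\cB$ we take one state, initial and final, with a loop for each letter not containing $\blue$. Vectors are then single ranks.
Annotate $\cR_2$, whose hyperedge we call $e$, by
\[
x(1)=-1,\quad x(v)=-2,\quad x(2)=-4,\quad y(e,1)=-3,\quad y(e,2)=-\infty.
\]
Since $z(v)=-3<x(v)<0$, the annotation is valid and $v$ receives the new color.
Its patterns $\tau=\pat(-1,-2,-4,-\infty)$ and $\tau_e=\pat(-2,-3,-4,-\infty)$ coincide.
The resulting rule can therefore be repeated any number of times, although each repetition requires one more rank.

\section{Recoloring for LTL and CTL*}\label{sec:ctl}

The passage to CTL* is the usual labeling by subformulae~\cite{BK}, as in~\cite{PM}.
State formulae are built from colors by $\neg$, $\wedge$, and $\forall\psi$, where $\psi$ is an LTL formula whose atoms are state formulae and $\forall$ ranges over infinite paths.
We use that every LTL formula can be effectively translated into a B\"uchi automaton accepting exactly its models~\cite{VW}.

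\begin{corollary}\label{cor:ctl}
From an HRG $\cG$ generating LTSs and a CTL* state formula $\Psi$, one can compute an HRG $\cG_\Psi$ satisfying \textup{(a)} and \textup{(b)} with $\Psi$ in place of $\cM$.
\end{corollary}

\begin{proof}
Add a fresh color for each state subformula, innermost first.
For an atom, a negation, or a conjunction, the existing colors of a node determine the new one, so we edit the concrete nodes of each rule.
For $\forall\psi$, read $\psi$ as an LTL formula over the colors added so far and apply Theorem~\ref{thm:main}, taking for $\cB$ an automaton for $\neg\psi$.
At the end, erase the auxiliary colors.
\qed
\end{proof}

Let a color $\mathit{init}$ mark initial nodes. An LTS \emph{satisfies} a property if all its initial nodes do, and \emph{violates} it otherwise.

\begin{corollary}\label{cor:decide}
Let $\cG$ be an HRG generating LTSs, and let $\Psi$ be a B\"uchi automaton or a CTL* state formula.
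It is decidable whether the set of members of $\cL(\cG)$ satisfying $\Psi$ is empty, and whether it is finite up to isomorphism. The same holds for the set of members violating $\Psi$.
\end{corollary}

\begin{proof}
Turn each rule $(A,\cR)$ of $\cG_\Psi$ into the string production $A\to w\,B_1\cdots B_j$, where $B_1,\dots,B_j$ list the labels of its hyperedges.
The word $w$ has a letter $\mathtt b$ for each concrete node colored $\mathit{init}$ but not $\Psi$, and a letter $\mathtt a$ for each other concrete node.
Let $C$ be the resulting context-free language.
Derivations of the two grammars correspond. The word of a derivation has one letter per node of its LTS, and it lies in $\mathtt a^*$ exactly if that LTS satisfies $\Psi$.
Only finitely many LTSs over the colors and actions of $\cG$ have a given number of nodes.
So the set of satisfying members is empty, or finite, exactly if $C\cap\mathtt a^*$ is. For violating members, use $C\setminus\mathtt a^*$.
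Both languages are effectively context-free, so their emptiness and finiteness are decidable~\cite{HU}.
\qed
\end{proof}

As observed in~\cite{PM}, this covers qualitative PCTL when the LTSs are the graphs of finite Markov chains, because on such chains that logic translates effectively into CTL~\cite[Ch.~10]{BK}.

\section{Related Work}\label{sec:related}

The closest work is~\cite{PM}, from which we take the problem, the model, and the corollaries.
We discuss two further lines of work: (1) other routes to verifying graph grammars and (2) the origins of our two tools.

\emph{Verification of graph grammars.}
General decidability results for HRGs cover compatible properties~\cite{HKV} and monadic second-order logic (MSO)~\cite{CE}. Pettinau and Matheja point out that the latter applies to CTL*.
Recoloring can be obtained in this way too: generate all colorings, and keep the correct ones by the filtering theorem for MSO~\cite{CE}.
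That argument leaves the compositional work to the recognizability of MSO properties, which our proof does not use.
Direct algorithms typically summarize the behavior of a component between its interface nodes. Examples are those for hierarchical and recursive state machines~\cite{AY,RSM}, for path queries on grammar-compressed graphs~\cite{MP}, and for parity games of bounded treewidth~\cite{Obd}.
The $\cM$-behaviours of~\cite{PM} are summaries of this kind.
A type, in contrast, describes one certificate, so we never have to show that two different graphs behave alike in all contexts.

\emph{Rankings and orderings.}
Condition (N) is that of a co-B\"uchi progress measure~\cite{Klarlund,Jurdzinski}; see~\cite[Sect.~3.1]{DJL} for an account. Condition (L) is the familiar certificate by distance to a final state.
The nearest precedent for Lemma~\ref{lem:lang} that we know is the algorithm of Bonamy et al.~\cite{Bonamy} for directed feedback vertex sets, which stores the restriction of a topological ordering to each bag of a tree decomposition.
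Replacing tuples of rationals by their order types is standard for constraint LTL~\cite{DD} and for automata over ordered data~\cite{BKL}. Similarly, Clemente and Lasota~\cite{CL} index the nonterminals of a string grammar by orbits of register values.
To apply these ideas to recoloring, we certify both truth and falsity by one test on successor maxima, which is compatible with rescaling and with gluing.

\smallskip
\noindent
\emph{Conclusion.}
The recoloring theorem follows from two facts: correct colors have a local certificate that only compares ranks, and such certificates can be glued after rescaling.
Our construction is meant as a proof. It enumerates exponentially many annotations in the size of a rule, and we make no claim that it runs faster than the implementation of~\cite{PM}.
Whether types can be generated on demand in a competitive tool is left for future work.

\appendix

\section{Proof of Lemma~\ref{lem:compl}}\label{app:compl}

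We recall B\"uchi's argument~\cite{Buchi,SVW}; its equivalence on finite words is also the one used in~\cite[Def.~12]{PM}.
It relies on Ramsey's theorem~\cite{Ramsey}: if the two-element subsets of an infinite set are divided into finitely many classes, then some infinite subset has all its two-element subsets in one class.

\begin{proof}
Let $\cM$ have $n$ states.
The \emph{profile} of a nonempty finite word contains a triple $(p,q,b)$ for each run of $\cM$ on that word from a state $p$ to a state $q$, where the bit $b$ tells whether the run visits a final state.
There are at most $4^{n^2}$ profiles, and the profile of a concatenation is computed by composing triples.
Hence the set $U_s$ of words with profile $s$ is accepted by a finite automaton with at most $4^{n^2}+1$ states.

If $\cM$ accepts one word in $U_sU_t^\omega$, it accepts all of them: factor by factor, replace each piece of an accepting run by a piece with the same triple.
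Moreover, every infinite word $\sigma_0\sigma_1\cdots$ lies in some $U_sU_t^\omega$. Indeed, classify the pairs of positive integers $i<j$ by the profile of $\sigma_i\cdots\sigma_{j-1}$, and cut the word at the positions supplied by Ramsey's theorem.

Thus $\Sigma^\omega\setminus\cL(\cM)$ is the union of those nonempty sets $U_sU_t^\omega$ that are disjoint from $\cL(\cM)$.
We find them by testing one word $uv^\omega$ with $u\in U_s$ and $v\in U_t$, which is a search for a reachable cycle through a final state in the product of $\cM$ with a lasso spelling $uv^\omega$.
The usual constructions for concatenation, $\omega$-iteration, and union now yield $\cB$, with $2^{O(n^2)}$ states.
\qed
\end{proof}

\end{document}
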